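\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vv}{vec}
\DeclareMathOperator{\Var}{Var}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\vt}{\vartheta}
\newcommand{\hvt}{\hat\vartheta}
\newcommand{\D}{\mathrm{D}}
\newcommand{\lmax}{\lambda_{\max}}

\title{A Short Proof of the Rate Bound for the\\ Asynchronous Distributed ECME Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Srivastava and Bandyopadhyay bound the convergence rate of their asynchronous distributed ECME (ADECME) algorithm for matrix-variate skew-$t$ regression by $\lmax(R+\tilde\Delta_\gamma)$, where $R$ is the EM rate matrix and $\tilde\Delta_\gamma$ is a correction for asynchrony. We give a short proof. Up to similarity, adding the correction only enlarges the complete data information, so the bound is a comparison of two quadratic forms. The proof needs no Bessel functions, no formulas for the information matrices, and neither the compactness assumption nor the Hessian assumption of the original. To transfer the bound to the iterates we assume, as the original argument does, that the error in the stale gradients is negligible at first order. We show that this assumption cannot simply be omitted, and we prove a bound that holds without it.
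\end{abstract}

\noindent\textbf{Keywords:} Asynchronous Computation, EM-type Algorithm, Missing Information, Rate of Convergence, Skew-$t$ Distribution

\section{Introduction}

The matrix-variate skew-$t$ (MVST) distribution of \citet{GM17} describes skewed, heavy-tailed arrays of repeated measurements. It is a normal mixture, so it is naturally fitted by algorithms of EM type. For regression with many subjects, \citet{LSB25}, hereafter LSB, introduce the ADECME algorithm. Its manager updates the parameter as soon as a fraction $\gamma$ of the workers have finished their E steps. The main theoretical result of LSB, their Proposition~3, is the rate bound
\begin{equation}\label{eq:bound}
r_{\max}\le\lmax(R+\tilde\Delta_\gamma),\qquad
\tilde\Delta_\gamma=(1-\gamma)\,S\,\{I+(1-\gamma)C^{-1}\Delta\}^{-1}C^{-1}\Delta .
\end{equation}
Here $C$ and $O$ are the complete and observed data information matrices (their $I_{c_N}$ and $I_{o_N}$), $S=C^{-1}O$ is the speed matrix, $R=I-S$ is the rate matrix, and $\Delta$ is positive definite.

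LSB first compute $C$ and $O$ in two appendices of matrix calculus. They then carry $\Delta$ through a chain of approximate Taylor identities and extract $\tilde\Delta_\gamma$ with a resolvent identity. Our observation is that $\Delta$ need not enter the recursion at all. The matrix $R+\tilde\Delta_\gamma$ is similar to the rate matrix obtained by replacing $C$ with $C+(1-\gamma)\Delta$, and enlarging $C$ cannot reduce the rate. This note contains three results.
\begin{enumerate}
\item We prove \eqref{eq:bound} for every positive semidefinite $\Delta$ (Theorem~\ref{thm:main}). The entire proof is in Appendix~\ref{app:main}.
\item We bound the rate of the iterates from above and below when stale gradients are not negligible (Proposition~\ref{prop:sync}). This shows how far the hypotheses can be relaxed.
\item We obtain the analytic forms of both information matrices from a single score (Proposition~\ref{prop:info}).
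\end{enumerate}
The last two are complements and are not used for the first.

The tools are classical. The linearization of EM is due to \citet{DLR77} and was extended to conditional maximization by \citet{Meng94}. Lemma~\ref{lem:info} is the missing information principle in the forms given by \citet{Louis82} and \citet{Oakes99}. The principle that a larger complete data information gives a slower algorithm appears in \citet{FH93} and \citet{MvD97}. Our simplification consists in recognizing \eqref{eq:bound} as an instance of it. For contraction of EM in a weighted norm, see \citet{HF95} and, recently, \citet{Wang26}.

On partial E steps, the closest work before LSB is \citet{SDL19}, who compare the speed matrices of distributed and ordinary EM. \citet{Mairal15} and \citet{KWML19} give non-asymptotic bounds for incremental schemes with randomly sampled updates. Proposition~\ref{prop:sync} instead allows an arbitrary choice of reporting workers. It combines the free energy of \citet{NH98} with the random synchronization device of \citet{ZKS23}.

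Section~\ref{sec:model} fixes the model. Section~\ref{sec:mle} describes the iteration and states the results, and Section~\ref{sec:conc} records their scope. Proofs are in the appendices.

\section{Statistical Model}\label{sec:model}

\subsection{The MVST Regression Model}

We use the model of the rate analysis in LSB, in which all subjects share one row covariance matrix. Independently for $i=1,\dots,N$,
\[
Y_i=X_i\beta+W_i\,1_na^\top+\sqrt{W_i}\,V_i\in\mathbb R^{n\times p},
\]
where $W_i\sim\text{Inverse-Gamma}(\nu/2,\nu/2)$ is independent of $\vv(V_i)\sim N_{np}(0,\Psi\otimes\Sigma)$. The parameter is $\vt=(\beta,a,\Sigma,\Psi,\nu)$, with $\Sigma\succ0$, $\Psi\succ0$ and $\nu>4$. The symbols $\succ$ and $\succeq$ denote the usual orders on symmetric matrices.

The pairs $(\Sigma,\Psi)$ and $(c\Sigma,\Psi/c)$ give the same complete data model for all $c>0$. The inverse in \eqref{eq:bound} therefore exists only after this scale is fixed. We set $\Sigma_{11}=1$ and regard $\vt$ as the vector of free coordinates.

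\subsection{Complete and Observed Data Likelihoods}

The joint density $g_i(w;\vt)$ of $(Y_i,W_i)$ at $W_i=w$ satisfies
\begin{equation}\label{eq:g}
\log g_i(w;\vt)=b_i(\vt)-\tfrac12\bigl\{\rho\,w+(\delta_i+\nu)/w+(\nu+np+2)\log w\bigr\}.
\end{equation}
Here $b_i$ is smooth and free of $w$, and
\[
\rho=(1_n^\top\Sigma^{-1}1_n)(a^\top\Psi^{-1}a)\ge0,\qquad
\delta_i=\tr\{\Sigma^{-1}(Y_i-X_i\beta)\Psi^{-1}(Y_i-X_i\beta)^\top\}\ge0 .
\]
The observed data log likelihood is $\ell=\sum_i\log f_i$, where $f_i(\vt)=\int_0^\infty g_i(w;\vt)\,dw$. We never need to evaluate this integral.

\section{Maximum Likelihood Estimation}\label{sec:mle}

\subsection{ADECME Algorithm}

The subjects are divided among $k$ workers. Let $Q_j(\vt\mid\vt')$ be the sum of $\EE_{\vt'}\{\log g_i(W_i;\vt)\mid Y_i\}$ over the subjects of worker $j$, and let $Q=\sum_jQ_j$. We write $\D^{lm}$ for $l$ derivatives in the first argument and $m$ in the second.

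At iteration $t$ the manager holds, for each $j$, an E step computed at $\vt^{(t_j)}$. If worker $j$ reports at iteration $t$, then $t_j=t$. Otherwise $t_j$ keeps its previous value. All workers report at $t=0$. The next iterate solves
\begin{equation}\label{eq:update}
G_t(\vt^{(t+1)})=0,\qquad G_t(\vt)=\sum_{j=1}^k\D^{10}Q_j(\vt\mid\vt^{(t_j)}).
\end{equation}
This is the update analysed in Appendix~D of LSB. They further take the fresh and stale parts of the objective to be $\gamma Q$ and $(1-\gamma)Q$, which we do not require.

\subsection{Convergence assessment of ADECME}

Let $\hvt$ be an interior stationary point of $\ell$, and put
\begin{equation}\label{eq:COM}
C=-\D^{20}Q(\hvt\mid\hvt),\qquad O=-\nabla^2\ell(\hvt),\qquad M_j=\D^{11}Q_j(\hvt\mid\hvt).
\end{equation}
The next lemma is all that the main theorem needs from the model.

\begin{lemma}\label{lem:info}
Each $\D^{10}Q_j$ is continuously differentiable in its two arguments jointly, and $\nabla\ell(\vt)=\D^{10}Q(\vt\mid\vt)$. Moreover, $M_j\succeq0$ and $C=O+\sum_jM_j$.
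\end{lemma}

LSB take both $S$ and $R$ to be positive definite, which amounts to $0\prec O\prec C$. We assume only $O\succ0$. We write
\[
e_t=\vt^{(t)}-\hvt,\qquad \|x\|^2=x^\top Ox,\qquad r=\lmax(R),\qquad \bar r=\lmax(R+\tilde\Delta_\gamma).
\]

Proposition~3 of LSB asserts \eqref{eq:bound} for large $t$. Its hypotheses are a compact parameter space, $\nu>4$, and two conditions for $\vt,\vt'$ near $\hvt$:
\begin{itemize}
\item[(G)] $\D^{10}Q(\vt\mid\vt')=\D^{10}Q(\vt\mid\vt)+o(1)$;
\item[(H)] $\D^{20}Q(\vt\mid\vt')=\D^{20}Q(\vt\mid\vt)-\Delta$, with $\Delta\succ0$.
\end{itemize}
We discard (H). Taken literally it cannot hold, since $\vt'=\vt$ forces $\Delta=0$, so a proof that relied on it would be vacuous.

The symbol $r_{\max}$ has two meanings in LSB, and we treat both. It is defined as $\lmax(R)$, and it is also described as the rate at which the ADECME iterates converge. For the second meaning, their proof uses (G) to replace $G_t(\vt^{(t)})$ by $\nabla\ell(\vt^{(t)})$ in an expansion of first order in $e_t$. Written with its remainder, that replacement is
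\begin{equation}\label{eq:G}
G_t(\vt^{(t)})=\nabla\ell(\vt^{(t)})+o(\|e_t\|).
\end{equation}

\begin{theorem}\label{thm:main}
Let $0<\gamma\le1$ and $\Delta\succeq0$.
\begin{enumerate}
\item[(i)] For any positive definite $C$ and $O$, the eigenvalues of $R+\tilde\Delta_\gamma$ are real, and
\[
\lmax(R)\le\lmax(R+\tilde\Delta_\gamma)<1 .
\]
The first inequality is strict if $(1-\gamma)\Delta\succ0$.
\item[(ii)] Let $C$ and $O\succ0$ be given by \eqref{eq:COM}. Suppose that the iterates \eqref{eq:update} converge to $\hvt$, that $t_j\to\infty$ for every $j$, and that \eqref{eq:G} holds. Then
\[
\limsup_{t\to\infty}\|e_t\|^{1/t}\le r\le\bar r .
\]
If $(1-\gamma)\Delta\succ0$, then $\|e_{t+1}\|\le\bar r\,\|e_t\|$ for all sufficiently large $t$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:main} proves the lemma and the theorem. Parts (i) and (ii) are \eqref{eq:bound} in its two meanings, and the speed bound $1-r_{\max}\ge1-\bar r$ follows. LSB use the matrices \eqref{eq:COM} in their Taylor expansions, but compute the expected information matrices in their Theorems~6 and~7. Part (i) applies to either pair.

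Condition \eqref{eq:G} is strong, because it says that staleness has no effect at first order. In contrast, (G) with a remainder that merely tends to zero is automatic by continuity. To see what is true without \eqref{eq:G}, we use the synchronization assumption of LSB in the following form.
\begin{itemize}
\item[A1.] At each iteration, independently and with probability $\zeta\in(0,1]$, the manager waits for every worker.
\end{itemize}

\begin{proposition}\label{prop:sync}
Assume A1, and let $C$ and $O\succ0$ be given by \eqref{eq:COM}.
\begin{enumerate}
\item[(a)] Whichever workers report at the other iterations, almost surely on the event $\vt^{(t)}\to\hvt$,
\[
\limsup_{t\to\infty}\|e_t\|^{1/t}\le r^{\zeta}.
\]
Moreover, $r^\zeta\le\bar r$ whenever $(1-\gamma)\Delta\succeq(\zeta^{-1}-1)\,C$.
\item[(b)] Suppose that $r_0=\lambda_{\min}(R)>0$, that the workers hold identical data, and that the same $\gamma k<k$ workers report at every unsynchronized iteration. Start at any $\vt^{(0)}\ne\hvt$ close enough to $\hvt$, and always take the root of \eqref{eq:update} near $\hvt$. Then, almost surely, $\vt^{(t)}\to\hvt$ and
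\[
\liminf_{t\to\infty}\|e_t\|^{1/t}\ge\{(1-\gamma)r_0\}^{\zeta}.
\]
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:sync}. Part (a) gives \eqref{eq:bound} for the iterates, for an explicit range of $\Delta$, without \eqref{eq:G} or (H). Part (b) applies to $k$ copies of any data set with $0\prec O\prec C$. Its lower bound tends to $1$ as $\zeta\to0$, whereas $\bar r<1$ does not depend on $\zeta$. Thus, for every fixed $\Delta$, Theorem~\ref{thm:main}(ii) fails on such data if the remainder in \eqref{eq:G} is weakened to $o(1)$.

\section{Conclusion}\label{sec:conc}

The bound \eqref{eq:bound} expresses the monotonicity of the EM rate in the complete data information. As an inequality between eigenvalues it needs only positive definiteness. As a statement about the iterates it holds when stale gradients are negligible, or when $\Delta$ is large enough relative to the mean time between synchronizations, but not unconditionally.

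Like the proposition it reproves, our theorem is local and presupposes convergence. It concerns a common $\Sigma$ and the update \eqref{eq:update}. The blockwise updates and grid search that LSB use in practice lie outside both rate analyses, and a rate for that scheme would need a separate argument.

\appendix

\section{Proof of the Rate of Convergence}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:info}}

By \eqref{eq:g}, the first two $\vt$-derivatives of $\log g_i$ are bounded by a multiple of $w+1/w$, locally uniformly in $\vt$. Since $\nu>4$ and $\rho,\delta_i\ge0$, the function $(w+1/w)^2g_i$ is locally uniformly bounded by a multiple of $\min(1,w^{-3/2})$, which is integrable. We may therefore differentiate $f_i$ and
\[
\int\nabla\log g_i(w;\vt)\,\frac{g_i(w;\vt')}{f_i(\vt')}\,dw
\]
under the integral sign, and the derivatives are continuous. At $\vt'=\vt$ the displayed integral equals $\nabla\log f_i(\vt)$, and its $\vt'$-derivative equals $\Var_{\vt}\{\nabla\log g_i(W_i;\vt)\mid Y_i\}\succeq0$. Summing over subjects gives $\nabla\ell(\vt)=\D^{10}Q(\vt\mid\vt)$ and $M_j\succeq0$. Differentiating this identity at $\hvt$ gives $-O=-C+\sum_jM_j$. \qed

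\subsection{Proof of Theorem~\ref{thm:main}}

(i) Put $B=C+(1-\gamma)\Delta$. Then $\tilde\Delta_\gamma=SB^{-1}(B-C)$, so
\[
R+\tilde\Delta_\gamma=I-SB^{-1}C=C^{-1}(I-OB^{-1})\,C .
\]
This matrix is similar to $I-B^{-1/2}OB^{-1/2}$. Its eigenvalues are therefore real, and $1-\bar r$ is the least eigenvalue of $B^{-1/2}OB^{-1/2}\succ0$. Hence $\bar r<1$ and
\begin{equation}\label{eq:chain}
O\succeq(1-\bar r)B\succeq(1-\bar r)C .
\end{equation}
So every eigenvalue of $C^{-1}O$ is at least $1-\bar r$, that is, $r\le\bar r$. If $B\succ C$, the second inequality in \eqref{eq:chain} is strict, and $r<\bar r$.

(ii) By Lemma~\ref{lem:info}, the Jacobian of $G_t$ tends to $-C$ uniformly on the segment from $\vt^{(t)}$ to $\vt^{(t+1)}$. Integrating along this segment and using \eqref{eq:update} and \eqref{eq:G},
\[
\{C+o(1)\}(e_{t+1}-e_t)=G_t(\vt^{(t)})=-Oe_t+o(\|e_t\|).
\]
Thus $e_{t+1}=Re_t+o(\|e_t\|)$. Since $OR$ is symmetric, $R$ is self-adjoint for the inner product $x^\top Oy$. Since $0\prec O\preceq C$, its eigenvalues lie in $[0,r]$. Therefore $\|e_{t+1}\|\le\{r+o(1)\}\|e_t\|$, and (i) gives both claims. \qed

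\section{Proof of Proposition~\ref{prop:sync}}\label{app:sync}

Put $M=\sum_jM_j$. The definition of $r$ gives $(1-r)C\preceq O$, or equivalently $(1-r)M\preceq rO$. Also $r>0$, because $M_{\nu\nu}=\frac14\sum_i\Var(\log W_i+1/W_i\mid Y_i)>0$.

Linearize \eqref{eq:update} at $\hvt$ in all its arguments, using Lemma~\ref{lem:info} and $\nabla\ell(\hvt)=0$. For each $\epsilon\in(0,1)$, once the iterates involved are close enough to $\hvt$,
\begin{equation}\label{eq:lin}
e_{t+1}=C^{-1}\sum_jM_je_{t_j}+u_t,\qquad \|u_t\|\le\epsilon\max_j\|e_{t_j}\| .
\end{equation}
Let $s<s'$ be consecutive synchronization times under A1, counting $0$ as one. For $s\le t<s'$ we have $s\le t_j\le t$.

\subsection{Upper Bound}

First consider the linear recursion $x_s=e_s$, $Cx_{t+1}=\sum_jM_jx_{t_j}$. Its iterate $x_{t+1}$ minimizes
\[
F_t(x)=\|x\|^2+\sum_j(x-x_{t_j})^\top M_j(x-x_{t_j}),
\]
a quadratic version of the free energy of \citet{NH98}. A worker reporting at time $t$ contributes zero to $F_t(x_t)$, and the other terms are those of $F_{t-1}(x_t)$. So $\min F_t$ is nonincreasing, and
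\[
\min F_t\le F_s(re_s)=r^2\|e_s\|^2+(1-r)^2e_s^\top Me_s\le r\|e_s\|^2 .
\]
On the other hand, $\|x\|^2\le F_t(x)=\min F_t+(x-x_{t+1})^\top C(x-x_{t+1})$ for all $x$. Taking $x=x_{t+1}/r$ gives
\[
\min F_t\ge r^{-2}\bigl\{\|x_{t+1}\|^2-(1-r)^2x_{t+1}^\top Cx_{t+1}\bigr\}\ge r^{-1}\|x_{t+1}\|^2 .
\]
Together these show that $\|x_t\|\le r\|e_s\|$ for $s<t\le s'$.

Next let $L=2+\sum_j\|C^{-1}M_j\|$ and $d_m=\max_{0\le i\le m}\|e_{s+i}-x_{s+i}\|$. For large $s$, \eqref{eq:lin} gives $d_{m+1}\le(L-1)d_m+\epsilon\|e_s\|$. Since $d_0=0$, induction gives $d_m\le\epsilon L^m\|e_s\|$. Hence
\[
\|e_t\|\le(r+\epsilon L^{s'-s})\,\|e_s\|,\qquad s<t\le s' .
\]
The gaps $s'-s$ are independent copies of a geometric variable $T$ with mean $1/\zeta$. Multiply these bounds over successive gaps and apply the strong law of large numbers. Almost surely on the event of convergence, for every rational $\epsilon\in(0,1)$,
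\[
\limsup_{t\to\infty}t^{-1}\log\|e_t\|\le\zeta\,\EE\log(r+\epsilon L^T).
\]
The integrand lies between $\log r$ and $\log2+T\log L$, so the right side tends to $\zeta\log r$ as $\epsilon\to0$.

Finally, if $(1-\gamma)\Delta\succeq(\zeta^{-1}-1)C$, then $B\succeq C/\zeta$. The first inequality in \eqref{eq:chain} then gives $1-r\ge(1-\bar r)/\zeta$. Thus $\bar r\ge1-\zeta(1-r)\ge r^\zeta$, by concavity of $x\mapsto x^\zeta$. \qed

\subsection{Lower Bound}

Since $C$ is invertible, the implicit function theorem gives a unique root of \eqref{eq:update} near $\hvt$, continuous in the points $\vt^{(t_j)}$. Here $M_j=M/k$, so \eqref{eq:lin} reads
\[
e_{t+1}=\gamma Re_t+(1-\gamma)Re_s+u_t,\qquad s\le t<s' .
\]
Take $\epsilon<1-r$ and start close enough to $\hvt$. Induction gives $\|e_t\|\le(r+\epsilon)\|e_s\|$ for $s<t\le s'$. So the iterates stay near $\hvt$ and converge to it, and $\|u_t\|\le\epsilon\|e_s\|$.

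Unrolling the recursion shows that, for $1\le m\le s'-s$, the vector $e_{s+m}$ lies within $\epsilon\|e_s\|/(1-r)$ of
\[
\Bigl\{(\gamma R)^m+(1-\gamma)R\sum_{i=0}^{m-1}(\gamma R)^i\Bigr\}e_s .
\]
The matrix in braces is self-adjoint, and its eigenvalues are at least $(1-\gamma)r_0$. Hence
\[
\|e_{s+m}\|\ge\{(1-\gamma)r_0-\epsilon/(1-r)\}\,\|e_s\| .
\]
For a close enough start this factor is positive, so $e_t$ never vanishes. As $s\to\infty$ we may take $\epsilon$ arbitrarily small. Almost surely there are $\zeta t+o(t)$ synchronizations before time $t$, and the claim follows. \qed

\section{Analytic Forms of the Information Matrices}\label{app:info}

Fix one subject, drop its index, and fix a direction $h=(\dot\beta,\dot a,\dot\Sigma,\dot\Psi,\dot\nu)$. With $\Omega=\Psi\otimes\Sigma$, put
\begin{gather*}
y=\Omega^{-1/2}\vv(Y-X\beta),\qquad \alpha=\Omega^{-1/2}\vv(1_na^\top),\qquad
u=\Omega^{-1/2}\vv(X\dot\beta),\\
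v=\Omega^{-1/2}\vv(1_n\dot a^\top),\qquad
H=\Omega^{-1/2}(\dot\Psi\otimes\Sigma+\Psi\otimes\dot\Sigma)\,\Omega^{-1/2}.
\end{gather*}
Let $m_+$, $m_-$ and $m_0$ be the conditional means of $W$, $1/W$ and $\log W$ given $Y$, which the E step already computes. Let $\psi$ be the digamma function and $c_\nu=1+\log(\nu/2)-\psi(\nu/2)$.

\begin{proposition}\label{prop:info}
The expected information matrices $I_{\rm com}$ and $I_{\rm obs}$ of one subject are finite, and $I_{\rm obs}\preceq I_{\rm com}$. They are determined by
\begin{align*}
h^\top I_{\rm com}h&=u^\top u+2u^\top v+\frac{\nu}{\nu-2}\,v^\top v+\frac12\tr(H^2)
+\Bigl\{\frac{\psi'(\nu/2)}4-\frac1{2\nu}\Bigr\}\dot\nu^2,\\
h^\top I_{\rm obs}h&=\EE(\eta^2),
\end{align*}
where
\begin{align*}
\eta={}&(m_-y-\alpha)^\top u+(y-m_+\alpha)^\top v+\tfrac12\dot\nu\,(c_\nu-m_0-m_-)\\
&+\tfrac12\bigl(m_-\,y^\top Hy-2y^\top H\alpha+m_+\,\alpha^\top H\alpha-\tr H\bigr).
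\end{align*}
\end{proposition}

\begin{proof}
The vector $z=(y-W\alpha)/\sqrt W$ is standard normal and independent of $W$. Differentiating the normal and inverse gamma log densities in the direction $h$ gives the complete data score
\[
\xi=z^\top(W^{-1/2}u+W^{1/2}v)+\tfrac12(z^\top Hz-\tr H)+\tfrac12\dot\nu\,(c_\nu-\log W-1/W).
\]
The three terms have mean zero. They are uncorrelated, because the first is odd in $z$, the second is even in $z$ and centered given $W$, and the third depends only on $W$. Their variances follow from
\begin{gather*}
\EE(1/W)=1,\qquad \EE W=\nu/(\nu-2),\qquad \Var(z^\top Hz)=2\tr(H^2),\\
\Var(\log W+1/W)=\psi'(\nu/2)-2/\nu .
\end{gather*}
This gives $\EE(\xi^2)=h^\top I_{\rm com}h$. By Lemma~\ref{lem:info} the observed data score is $\EE(\xi\mid Y)$, which equals $\eta$ after substituting for $z$. Jensen's inequality gives $\EE(\eta^2)\le\EE(\xi^2)$.
\end{proof}

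The covariance blocks of $I_{\rm com}$ can be read from
\[
\tr(H^2)=n\tr\{(\Psi^{-1}\dot\Psi)^2\}+p\tr\{(\Sigma^{-1}\dot\Sigma)^2\}
+2\tr(\Psi^{-1}\dot\Psi)\tr(\Sigma^{-1}\dot\Sigma).
\]
Before the coordinate $\Sigma_{11}$ is deleted, the $(\Sigma,\Psi)$ block is thus $\frac12D_n^\top\vv(\Sigma^{-1})\vv(\Psi^{-1})^\top D_p$, where $D_n$ and $D_p$ are duplication matrices. This corrects the corresponding entry in Theorem~6 of LSB. The other blocks of $I_{\rm com}$ agree with theirs.

\end{document}
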